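# Exact Conditions for the Convergence of Linear Programs with a Given Sequence of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns a sequence of linear programming (LP) problems whose matrices are given and converge to the matrix of a limiting LP that has an optimal solution. The right-hand sides and objective vectors may converge to those of the limiting LP in any way that leaves each problem with an optimal solution. With no compactness, interiority or rank assumption, the interval of possible limits of the optimal values is determined exactly. This gives necessary and sufficient conditions under which, for all such right-hand sides and objectives, (a) the optimal values converge to that of the limiting LP and (b) every cluster point of optimal solutions is optimal for the limiting LP. When the condition for (a) holds, the error in the value is eventually at most a constant times the error in the data, and the constant depends only on the limiting LP. When it fails, the values do not converge for a generic choice, in the sense of Baire category, of right-hand sides and objectives. Deciding whether the condition holds is coNP-hard.

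## 1 Introduction and Notation

When the coefficients of a linear program are repeatedly estimated or updated, one solves a sequence of problems

$$\max\ c^kx\quad\text{subject to}\quad A^kx\le b^k \qquad (\mathrm{LP}^k)$$

whose data converge to those of a limiting problem $\mathrm{LP}(A,b,c)$. The optimal values $v_k$ need not converge to the optimal value $v$ of the limiting problem. Solow, Mathur and Szmerekovsky (2002, Theorem 3.1) prove that they do under Assumptions 1 and 2 below, together with either 3(a) or 3(b).

**Assumption 1:** Each $\mathrm{LP}^k$ and the limiting LP have optimal solutions.

**Assumption 2:** Some sequence of optimal solutions of the $\mathrm{LP}^k$ is bounded.

**Assumption 3(a):** Some sequence of optimal solutions of their duals is bounded.

**Assumption 3(b):** A chosen optimal solution of the limiting LP is the limit of a sequence of feasible points of the $\mathrm{LP}^k$. (This is the form of the assumption that their proof uses.)

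Several other sufficient conditions are known. Martin (1975) proves continuity of the value when the limiting LP and its dual have bounded optimal sets. Robinson (1977) shows that this condition characterizes stability under arbitrary small perturbations. For a given sequence, the closest results are those of Wets (1985) and of Dantzig, Folkman and Shapiro (1967). The former obtains convergence of the values from convergence of both the primal and the dual feasible regions. The latter obtain convergence of nonempty feasible regions when the rank of the implicit equalities of the limiting system does not drop in the limit. See also Bank et al. (1982) and, for a recent version of the bounded case, Lahiri (2024).

Rates are studied by Gisbert et al. (2019) for a fixed matrix, and Luo and Tseng (1994) determine when error bounds are uniform under perturbation of the matrix. For one-parameter families, Pervozvanskii and Gaitsgori (1988) and Avrachenkov et al. (2012) identify the limit of the values by modifying the limiting LP.

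In this paper only Assumption 1 is retained, and the sequence $(A^k)\to A$ is arbitrary. Two numbers $v^-\le v\le v^+$, possibly infinite, are defined from $(A^k)$ and the faces of the limiting LP and its dual. The following results are proved.

1. For all sequences $(b^k,c^k)\to(b,c)$ that satisfy Assumption 1, $v_k$ is eventually within a constant times the data error of $[v^-,v^+]$. For generic such sequences, every point of this interval is a cluster value (Theorem 3.1).
2. The equalities $v^-=v$ and $v^+=v$ amount to explicit Conditions P and D. Together these are the weakest condition on $(A^k)$, $b$ and $c$ that guarantees convergence. Condition D can replace Assumption 2, and Condition P can replace Assumption 3 (Theorem 3.2).
3. The possible cluster points of optimal solutions are determined (Theorem 3.3).
4. Deciding Conditions P and D is coNP-hard, even when the limiting feasible region is compact (Theorem 3.4).

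The use of outer limits of cones generated by binding constraints comes from the cone-continuity constraint qualification of Andreani et al. (2016). The other tools are the error bound of Hoffman (1952) and the relaxation of all constraints by a common amount, which Solow et al. (2002) also use.

### 1.1 Examples and Counter Examples

The first two examples show two different ways in which convergence can fail.

**Example 1: One Limiting LP with Both Safe and Unsafe Sequences of Matrices.** For $\beta_k\to0$, consider

$$\max\ x_1\quad\text{s.t.}\quad \tfrac1k(a_1x_1+a_2x_2)\le\beta_k,\quad 0\le x_1\le1,\quad 0\le x_2\le 1.$$

Here $v=1$. If $a=(1,0)$ and $\beta_k=t/k$ with $t\in[0,1]$, then $v_k=t$. If $a=(0,1)$, then $v_k=1$ whenever the problem is feasible. In both cases the rank of the first row drops in the limit, and for $\beta_k=0$ the feasible regions do not converge to the square.

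**Example 2: Values That Diverge Although Every Feasible Point of the Limiting LP Is Optimal.**

$$\max\ k^{-1/4}x\quad\text{s.t.}\quad \tfrac1kx\le -k^{-1/2}.$$

All data tend to zero, but $v_k=-k^{1/4}$.

On the other hand, convergence can be guaranteed when the conditions listed above fail.

**Example 3: Convergence Without Assumption 2, 3(a) or 3(b).**

$$\begin{array}{lll}\max & x_1+\frac1kx_3&\\ \text{s.t.}& -\frac1k\le x_1\le\frac1k, & \frac1{k^2}x_1\le0,\\ & -1\le x_2\le1, & \frac{(-1)^k}{k}x_2\le-\frac1k,\\ & x_3\le1, & x_3-\frac1{k^2}x_4\le0.\end{array}$$

Every optimal solution has $x_4\ge k^2$, and the optimal multiplier of $x_1/k^2\le0$ is $k^2$. Feasibility forces $x_2=(-1)^{k+1}$, so no sequence of feasible points converges.

Nevertheless, $v_k\to v=0$, and this remains true for all right-hand sides and objectives that have the same limits and satisfy Assumption 1. Indeed, the problem splits into two blocks. In the first, $x_1\to0$ and $x_2$ is bounded, so its value tends to $0$. In the second, the two nonnegative multipliers sum to $c_3^k\to0$, so its value also tends to $0$.

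Solow et al. (2002) conjecture that Assumption 3(b) follows from persistence of binding constraints (their Conjecture 2.1) or of redundant constraints (their Conjecture 2.2). Neither holds as stated.

**Example 4: Counter Examples to the Two Conjectures.** First consider $\max x_2$ subject to $x_1/k\le0$ and $x_2\le0$. Choose the optimal solution $(0,0)$ for each $k$, and $(1,0)$ for the limit. Both constraints are binding at both points, but $(1,0)$ is at distance $1$ from every feasible region. (The conjecture is true if the chosen solution of the limiting LP is a vertex, because $n$ independent binding constraints then determine the approximating solutions continuously.)

Next consider $\max x_1+x_2$ subject to $(x_1+x_2)/k\le0$ and $-2\le x_1,x_2\le1$. The feasible region is a pentagon, so no constraint is redundant. The unique optimal solution $(1,1)$ of the limiting LP is at distance $\sqrt2$ from this pentagon.

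### 1.2 Notation

Vector norms are Euclidean and matrix norms are the induced ones. Inner products are written by juxtaposition, and $e=(1,\dots,1)$. For $J\subseteq\{1,\dots,m\}$, $A_J$ consists of the rows of $A$ indexed by $J$. A vector is *supported in $J$* if its other components are zero.

Throughout, a sequence of $m\times n$ matrices $(A^k)\to A$ is fixed, as are vectors $b$ and $c$ for which $\mathrm{LP}(A,b,c)$ has an optimal solution. The feasible regions of this LP and its dual are

$$F=\{x:Ax\le b\},\qquad G=\{u\ge0:A^Tu=c\}.$$

The primal optimal set is $X^*$, and $(x^*,u^*)$ is a fixed optimal primal-dual pair.

A **completion** is a sequence $(b^k,c^k)\to(b,c)$ for which every $\mathrm{LP}^k$ has an optimal solution. Given a completion, $F^k$ denotes the feasible region of $\mathrm{LP}^k$, and

$$\epsilon_k=\|A^k-A\|+\|b^k-b\|+\|c^k-c\|.$$

Let $\mathcal B$ be the span of the columns of all the matrices $A^k-A$, and let $\mathcal C$ be the span of their rows. A completion is **conforming** if $b^k-b\in\mathcal B$ and $c^k-c\in\mathcal C$ for all $k$. Such a completion does not alter a constraint whose row is constant, such as $x_j\ge0$. It also preserves an equation written as two opposite inequalities.

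An example is the **neutral completion**

$$\bar b^k=b+(A^k-A)x^*,\qquad \bar c^k=c+(A^k-A)^Tu^*.$$

Because $\bar b^k-A^kx^*=b-Ax^*$ and $(A^k)^Tu^*=\bar c^k$, the pair $(x^*,u^*)$ is optimal for each of these problems. Their values $\bar c^kx^*$ tend to $v$.

For each index set $J$, define the faces

$$F_J=\{x\in F:A_Jx=b_J\},\qquad G_J=\{u\in G: u\text{ is supported in }J\}.$$

When they are nonempty, their recession cones are

$$\operatorname{rec}F_J=\{d:Ad\le0,\ A_Jd=0\},\qquad \operatorname{rec}G_J=\{w\ge0:A^Tw=0,\ w\text{ is supported in }J\}.$$

The approximating matrices enter through the cones

$$K_J^k=\{(A^k)^Tu:u\ge0,\ u\text{ is supported in }J\},\qquad L_J^k=\{A^kx+s:x\in R^n,\ s\ge0,\ s_J=0\}$$

and their outer limits

$$K_J^\infty=\{g:\liminf_k\operatorname{dist}(g,K_J^k)=0\},\qquad L_J^\infty=\{h:\liminf_k\operatorname{dist}(h,L_J^k)=0\}.$$

**Definition 1.1** A set $J$ with $F_J\ne\emptyset$ is

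- a **primal trap** if $c\in K_J^\infty$;
- a **primal escape** if $gd<0$ for some $g\in K_J^\infty$ and $d\in\operatorname{rec}F_J$.

A set $J$ with $G_J\ne\emptyset$ is

- a **dual trap** if $b\in L_J^\infty$;
- a **dual escape** if $hw>0$ for some $h\in L_J^\infty$ and $w\in\operatorname{rec}G_J$.

Put $v^-=-\infty$ if there is a primal escape, and $v^+=+\infty$ if there is a dual escape. Otherwise put, respectively,

$$v^-=\min\{cx:x\in F_J,\ J\text{ a primal trap}\},\qquad v^+=\max\{ub:u\in G_J,\ J\text{ a dual trap}\}.$$

The support $J$ of $u^*$ is both a primal and a dual trap, because $x^*\in F_J$, $u^*\in G_J$, $\bar c^k\in K_J^k$ and $\bar b^k\in L_J^k$. If there is no primal escape, then $cd\ge0$ on $\operatorname{rec}F_J$ for every primal trap $J$, so the minimum is attained. The maximum is attained for the analogous reason. Thus $v^-\le v\le v^+$.

By definition, $v^-=v$ if and only if Condition P below holds, and $v^+=v$ if and only if Condition D holds.

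**Condition P:** (P1) $\liminf_k\operatorname{dist}(c,K_J^k)>0$ whenever $F_J$ contains a nonoptimal point, and (P2) there is no primal escape.

**Condition D:** (D1) $\liminf_k\operatorname{dist}(b,L_J^k)>0$ whenever $G_J$ contains a nonoptimal point, and (D2) there is no dual escape.

The escape conditions can also be expressed by distances. By polarity,

$$\max\{-gd:g\in K_J^k,\ \|g\|\le1\}=\operatorname{dist}\big(-d,\{y:A_J^ky\le0\}\big).$$

So (P2) says that this distance tends to zero for each of finitely many generators $d$ of the recession cone of each nonempty $F_J$, and (D2) is similar. Conditions P and D therefore consist of finitely many tests, each on the distance from a fixed vector to a cone built from $A^k$. They involve neither $b^k$, nor $c^k$, nor any solution of $\mathrm{LP}^k$.

## 2 Preliminary Convergence Results

The following result of Hoffman (1952) is used repeatedly. *For every matrix $M$ there is a constant $H$ such that, whenever $S=\{x:Mx\le q\}$ is nonempty,*

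$$\operatorname{dist}(y,S)\le H\|(My-q)_+\|\quad\text{for all }y.$$

Two standard observations are also needed.

**Observation 2.1** *Let $(x,u)$ and $(x',u')$ be optimal pairs for any two problems $\mathrm{LP}(A,b,c)$ and $\mathrm{LP}(A',b',c')$, with values $v$ and $v'$. If $\epsilon=\|A'-A\|+\|b'-b\|+\|c'-c\|$, then*

$$-\epsilon(1+\|x\|)(1+\|u'\|)\le v'-v\le\epsilon(1+\|u\|)(1+\|x'\|).\tag{1}$$

The upper bound follows from $v'=(c'-c)x'+u(A-A')x'+uA'x'$ and $uA'x'\le ub'=v+u(b'-b)$. Exchanging the two problems gives the lower bound.

**Observation 2.2** *For a fixed matrix $M$, the pairs $(b',c')$ for which $\mathrm{LP}(M,b',c')$ has an optimal solution form a closed convex cone, and the optimal value is continuous on this cone.*

The set in question is the product of two polyhedral cones, namely the feasible right-hand sides and the dual feasible objectives. Basic solutions provide optimal pairs with $\|x'\|\le\kappa\|b'\|$ and $\|u'\|\le\kappa\|c'\|$, where $\kappa$ depends only on $M$. Continuity then follows from (1).

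### 2.1 The Inequality $v_k\ge v^--C\epsilon_k$

The optimal solutions of $\mathrm{LP}^k$ may be unbounded, so the inequality is proved by finding good feasible points in a fixed ball. Each nonempty $F_J$ is the sum of a polytope and $\operatorname{rec}F_J$. Fix $\rho>0$ so that these finitely many polytopes lie in the ball of radius $\rho$ about the origin.

**Lemma 2.1** *If $y\in F_J$ and $\|y\|>\rho$, then there is a $d\in\operatorname{rec}F_J$ with $yd>0$ and $cd\le0$.*

**Proof.** Write $y=p+d$ with $\|p\|\le\rho$ and $d\in\operatorname{rec}F_J$. Then $yd=\|y\|^2-yp>0$ and $cd=u^*Ad\le0$. □

The next lemma shows that, without a primal escape, the feasible regions cannot move off to infinity as they do in Example 2.

**Lemma 2.2** *If there is no primal escape, then for every completion and all sufficiently large $k$, $F^k$ contains a point of norm at most $\rho+1$.*

**Proof.** For $t\ge0$, let $\delta_k(t)$ be the distance from the origin to $\{x:A^kx\le b^k+te\}$. These sets are nonempty, so $\delta_k$ is continuous by Hoffman's bound. Choose $p\in F$ with $\|p\|\le\rho$. Then $A^kp\le b^k+(\rho+1)\epsilon_ke$, and so $\delta_k((\rho+1)\epsilon_k)\le\rho$.

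Suppose that $\delta_k(0)>\rho+1$ for infinitely many $k$. For each such $k$ there is a $t_k\in[0,(\rho+1)\epsilon_k]$ with $\delta_k(t_k)=\rho+1$. Let $y^k$ be the point of least norm satisfying $A^kx\le b^k+t_ke$. Pass to a subsequence on which $y^k\to y$ and the constraints binding at $y^k$ form a fixed set $J$.

The optimality conditions for the point of least norm give $-y^k\in K_J^k$. In the limit,

$$y\in F_J,\qquad \|y\|=\rho+1,\qquad -y\in K_J^\infty.$$

Lemma 2.1 provides a $d\in\operatorname{rec}F_J$ with $(-y)d<0$. Thus $J$ is a primal escape, contrary to the hypothesis. □

**Theorem 2.1** *There is a constant $C$, depending only on $(A,b,c)$, such that for every completion, $v_k\ge v^--C\epsilon_k$ for all sufficiently large $k$.*

**Proof.** It can be assumed that there is no primal escape, for otherwise $v^-=-\infty$. Let $H$ be a common Hoffman constant for the finitely many systems $Ax\le b$, $-A_Jx\le-b_J$. Set

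$$r=\rho+2,\qquad C=r(1+H\|c\|).$$

For large $k$, Lemma 2.2 gives a point $z^k\in F^k$ with $\|z^k\|\le r-1$. Let $y^k$ maximize the limiting objective $cy$ over $\{y\in F^k:\|y\|^2\le r^2\}$, and let $J_k$ be the set of linear constraints binding at $y^k$. The only nonlinear constraint holds strictly at $z^k$, so the Kuhn–Tucker conditions apply (Rockafellar 1970, Theorems 28.2 and 28.3). They give

$$c=g^k+\mu_ky^k,\qquad g^k\in K_{J_k}^k,\qquad\mu_k\ge0,\tag{2}$$

with $\mu_k=0$ unless $\|y^k\|=r$.

The multipliers $\mu_k$ are bounded. Indeed, $g^k(y^k-z^k)\ge0$ because $z^k\in F^k$. If $\mu_k>0$, then $y^k(y^k-z^k)\ge r^2-r(r-1)=r$, and so

$$\mu_kr\le c(y^k-z^k)\le2r\|c\|.$$

Now suppose that $v_k<v^--C\epsilon_k$ for infinitely many $k$. Pass to a subsequence of these on which $J_k=J$, $y^k\to y$ and $\mu_k\to\mu$. Then $y\in F_J$ and, by (2), $c-\mu y\in K_J^\infty$.

If $\mu>0$, then $\|y\|=r>\rho$. The direction $d$ of Lemma 2.1 then satisfies $(c-\mu y)d<0$, making $J$ a primal escape. Hence $\mu=0$, so $J$ is a primal trap, and

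$$cx\ge v^-\quad\text{for all }x\in F_J.\tag{3}$$

The vector $\eta^k=(A-A^k)y^k+b^k-b$ has norm at most $r\epsilon_k$. Also $Ay^k-b\le\eta^k$, with equality in the rows of $J$. By Hoffman's bound there is a $p^k\in F_J$ with $\|y^k-p^k\|\le Hr\epsilon_k$. Therefore, along the subsequence,

$$\begin{array}{rcll}v_k&\ge&c^ky^k&(y^k\in F^k)\\&\ge&cy^k-r\epsilon_k&(\|y^k\|\le r)\\&\ge&cp^k-r(1+H\|c\|)\epsilon_k&(\text{choice of }p^k)\\&\ge&v^--C\epsilon_k&[\text{by (3)}].\end{array}$$

This contradicts the choice of the subsequence. □

### 2.2 Completions That Reach $v^-$

It is shown next that $v^-$ cannot be replaced by a larger number, even for conforming completions. A lemma is needed to keep the objective vectors in $c+\mathcal C$.

**Lemma 2.3** *Let $N$ be an infinite set of indices. For $k\in N$, let $u^k\ge0$ be supported in $J$, with $(A^k)^Tu^k\to c$. Then there are $\tilde u^k\ge0$, supported in $J$, such that*

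$$\tilde u^k-u^k\to0,\qquad (A^k)^T\tilde u^k\to c,\qquad (A^k)^T\tilde u^k-c\in\mathcal C.$$

**Proof.** Let $Q$ be the orthogonal projection onto $\mathcal C^\perp$. Then $Q(A^k)^T=QA^T$ for all $k$, so $QA^Tu^k\to Qc$. The cone $\{QA^Tu:u\ge0,\ u\text{ is supported in }J\}$ is closed and therefore contains $Qc$. Thus the fixed system

$$QA^Tu=Qc,\qquad u\ge0,\qquad u_i=0\ \ (i\notin J)$$

is consistent, and its residual at $u^k$ tends to zero. Hoffman's bound gives solutions $\tilde u^k$ with $\tilde u^k-u^k\to0$. The second assertion follows because $(A^k)$ is bounded. The third follows from $Q((A^k)^T\tilde u^k-c)=0$. □

**Theorem 2.2**

*(a) If $J$ is a primal trap and $z\in F_J$, there is a conforming completion for which $z$ is optimal for infinitely many $\mathrm{LP}^k$.*

*(b) If there is a primal escape, there is a conforming completion with $\liminf v_k=-\infty$.*

*In particular, $v^-$ is a cluster value of $(v_k)$ for some conforming completion.*

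**Proof.** In both parts, data are constructed for $k$ in an infinite set $N$, and the neutral completion is used for all other $k$.

(a) Because $c\in K_J^\infty$, there are $N$ and $u^k$ as in Lemma 2.3. Set

$$b^k=b+(A^k-A)z,\qquad c^k=(A^k)^T\tilde u^k.$$

Then $b^k-A^kz=b-Az$, which is nonnegative and vanishes on $J$. Since $\tilde u^k$ is dual feasible and supported in $J$, complementary slackness shows that $z$ is optimal. Consequently $v_k=c^kz\to cz$ for $k\in N$.

(b) Let $J$, $g$ and $d$ be as in the definition of a primal escape, and let $p\in F_J$. Choose $N$ and vectors $w^k\ge0$, supported in $J$, with $g^k=(A^k)^Tw^k\to g$ for $k\in N$. Define

$$t_k=(\|A^k-A\|+1/k)^{-1/2},\qquad z^k=p+t_kd,\qquad b^k=b+(A^k-A)z^k.$$

Then $t_k\to\infty$ and $b^k\to b$. Since $z^k\in F_J$, the point $z^k$ satisfies $A^kz^k\le b^k$, with equality on $J$. Hence $w^kb^k=g^kz^k$.

The vectors $u^k=u^*+t_k^{-1/2}w^k$ are nonnegative and satisfy $(A^k)^Tu^k\to c$. Apply Lemma 2.3 to them with the index set $\{1,\dots,m\}$, and set $c^k=(A^k)^T\tilde u^k$. Both $\mathrm{LP}^k$ and its dual are feasible, so this defines a conforming completion. By weak duality, for $k\in N$,

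$$v_k\le\tilde u^kb^k=(\tilde u^k-u^k)b^k+u^*b^k+t_k^{-1/2}g^kp+t_k^{1/2}g^kd.$$

The first three terms are bounded, and the last tends to $-\infty$ because $gd<0$. □

### 2.3 The Inequality $v_k\le v^++C\epsilon_k$

The upper bound is obtained by applying the foregoing results to the dual.

**Theorem 2.3** *There is a constant $C$, depending only on $(A,b,c)$, such that for every completion, $v_k\le v^++C\epsilon_k$ for all sufficiently large $k$. Moreover, $v^+$ is a cluster value of $(v_k)$ for some conforming completion.*

**Proof.** Write the dual of $\mathrm{LP}^k$ as $\mathrm{LP}(\hat A^k,\hat b^k,\hat c^k)$, where

$$\hat A^k=\begin{pmatrix}(A^k)^T\\-(A^k)^T\\-I\end{pmatrix},\qquad\hat b^k=\begin{pmatrix}c^k\\-c^k\\0\end{pmatrix},\qquad\hat c^k=-b^k,$$

and write the dual of the limiting LP in the same way. Every completion of the original sequence gives a completion of the new one, with values $-v_k$ and data error at most $\sqrt2\,\epsilon_k$.

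The columns of the matrices $\hat A^k-\hat A$ span $\{(y,-y,0):y\in\mathcal C\}$, and their rows span $\mathcal B$. So the conforming completions of the new sequence are exactly those obtained from conforming completions of the original one.

An index set for the new system consists of some of the first $2n$ rows, together with the rows $-u_i\le0$ for $i$ outside some set $J$. Its face is $G_J$, whichever of the first $2n$ rows are included. The cone generated by the corresponding rows of $\hat A^k$ is contained in $-L_J^k$, and equals $-L_J^k$ when all of the first $2n$ rows are included.

It follows that the new sequence has a primal escape exactly when the original has a dual escape. Likewise, the faces of its primal traps are the faces $G_J$ of the original dual traps. Hence $\hat v^-=-v^+$, and Theorems 2.1 and 2.2 give the two assertions. □

## 3 The Main Convergence Results

Give the set of completions the metric

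$$\sup_k\big(\|b^k-b'^k\|+\|c^k-c'^k\|\big).$$

It is nonempty, and it is complete by Observation 2.2. The conforming completions form a nonempty closed subset. A property is *generic* in either space if it holds outside a meager set. By Baire's theorem, a generic property holds on a dense set. Cluster values are taken in $[-\infty,+\infty]$.

**Theorem 3.1** *Suppose that $\mathrm{LP}(A,b,c)$ has an optimal solution. There is a constant $C$, depending only on $(A,b,c)$, such that the following hold for every sequence $(A^k)\to A$.*

*(a) For every completion and all sufficiently large $k$,*

$$v^--C\epsilon_k\le v_k\le v^++C\epsilon_k.$$

*(b) For a generic completion, and also for a generic conforming completion, the set of cluster values of $(v_k)$ is exactly $[v^-,v^+]$.*

*(c) The following statements are equivalent:*

- *(i) Conditions P and D hold.*
- *(ii) For every completion, $|v_k-v|\le C\epsilon_k$ for all sufficiently large $k$.*
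- *(iii) For every completion, $v_k\to v$.*
- *(iv) For every conforming completion, $v_k\to v$.*
- *(v) The completions for which $(v_k)$ converges form a nonmeager set.*

**Proof.** Part (a) combines Theorems 2.1 and 2.3.

For part (b), it is first shown that each real $t\in[v^-,v^+]$ is a cluster value for some conforming completion. The neutral completion handles $t=v$, and Theorems 2.2 and 2.3 handle the endpoints.

Suppose that $v^-<t<v$. For infinitely many $k$, the completion of Theorem 2.2 has value less than $t$ while the neutral completion has value greater than $t$. By Observation 2.2, for each such $k$ some convex combination of the two pairs of data has value exactly $t$. Using these combinations, and the neutral data for the other $k$, gives the required conforming completion. The case $v<t<v^+$ is the same, with Theorem 2.3 in place of Theorem 2.2.

Now let $\Omega$ be either of the two spaces. For an integer $j$ and an open interval $U$ with rational endpoints that meets $[v^-,v^+]$, let

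$$\Omega(U,j)=\{\omega\in\Omega:v_k\in U\text{ for some }k\ge j\}.$$

This set is open by Observation 2.2. To see that it is dense, take a conforming completion $\omega'$ with a cluster value in $U$. Given $\omega\in\Omega$, replace its terms beyond the $\ell$th by those of $\omega'$. The result lies in $\Omega(U,j)$. It tends to $\omega$ as $\ell\to\infty$, because both sequences converge to $(b,c)$.

The complement of the intersection of these countably many sets is therefore meager. For a completion in the intersection, every real point of $[v^-,v^+]$ is a cluster value, and hence so is any infinite endpoint. By (a) there are no other cluster values.

For part (c), recall that (i) is equivalent to $v^-=v=v^+$. Thus (i) implies (ii) by (a). Clearly (ii) implies (iii), and (iii) implies (iv). Baire's theorem shows that (iii) implies (v). If (i) fails, then $v^-<v^+$, and (b) shows that both (iv) and (v) fail. □

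By part (c), any hypothesis on $(A^k)$, $b$ and $c$ that guarantees convergence for all completions implies Conditions P and D, and hence the linear rate. This applies to Martin's condition, and to the rank condition of Dantzig et al. imposed on both the primal and the dual. Example 3 satisfies Conditions P and D but neither of these.

The linear order in (ii) cannot be improved, as $\max\{x:x\le1/k\}$ shows. Also, for a given limiting LP there are only finitely many possible values of $v^-$ and $v^+$. So when Condition P or D fails, the oscillation of $(v_k)$ for a generic completion is at least a positive constant that depends only on the limiting LP.

**When $F$ is compact, only (P1) has to be checked.** In this case there is no primal escape. The regions $F^k$ eventually lie in a fixed ball, for otherwise normalized feasible points would cluster at a nonzero recession direction of $F$. Then (1) gives $\limsup v_k\le v$ for every completion, and $v^+=v$ by part (b).

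For instance, in Example 1, suppose that $a_1\le0$. Every row binding at a nonoptimal point then has a nonpositive first component, so (P1) holds. If instead $a_1>0$, then $c=(1,0)$ lies in the cone generated by $a$ and the outer normal of a horizontal edge. This gives a primal trap, and $[v^-,v^+]=[0,1]$.

Conditions P and D control the two inequalities separately, so each can be combined with information about one particular sequence. The next theorem contains Theorem 3.1 of Solow et al. (2002).

**Theorem 3.2** *Let $(A^k,b^k,c^k)\to(A,b,c)$ satisfy Assumption 1, and let $(x^k,u^k)$ be an optimal pair for $\mathrm{LP}^k$.*

*(a) $\limsup v_k\le v$ if any one of the following holds: Condition D; $\epsilon_k\|x^k\|\to0$; or $u^*$ is the limit of dual feasible points of the $\mathrm{LP}^k$.*

*(b) $\liminf v_k\ge v$ if any one of the following holds: Condition P; $\epsilon_k\|u^k\|\to0$; or $x^*$ is the limit of feasible points of the $\mathrm{LP}^k$.*

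*If one hypothesis from each part holds, then $v_k\to v$.*

**Proof.** In each part, the first case follows from Theorem 3.1(a) and the second from (1). For the third, if $\bar u^k\to u^*$ are dual feasible, then $v_k\le\bar u^kb^k\to v$. If $\bar x^k\to x^*$ are feasible, then $v_k\ge c^k\bar x^k\to v$. □

Assumption 2 implies the second hypothesis in (a). Assumptions 3(a) and 3(b) imply the second and third hypotheses in (b), respectively. In Example 3, Condition P is the only hypothesis in (b) that holds.

The traps also determine the behavior of the optimal solutions.

**Theorem 3.3** *Suppose that $(A^k)\to A$ and that $\mathrm{LP}(A,b,c)$ has an optimal solution.*

*(a) A point is a cluster point of optimal solutions of the $\mathrm{LP}^k$ for some completion if and only if it lies in $F_J$ for some primal trap $J$. Hence all such points are optimal for the limiting LP if and only if (P1) holds.*

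*(b) There is a constant $C'$, depending only on $(A,b,c)$, such that if Condition P holds, then for every completion and all sufficiently large $k$, every optimal solution $x^k$ of $\mathrm{LP}^k$ satisfies*

$$\operatorname{dist}(x^k,X^*)\le C'\epsilon_k(1+\|x^k\|).$$

*If in addition $X^*$ is compact, then $\operatorname{dist}(x^k,X^*)=O(\epsilon_k)$.*

**Proof.** (a) Suppose that optimal solutions $x^k$ converge to $x$ along a subsequence. It can be assumed that their binding constraints form a fixed set $J$. Then $x\in F_J$ and $c^k\in K_J^k$, so $J$ is a primal trap. The converse is Theorem 2.2(a).

(b) The set $X^*$ is defined by $Ax\le b$ and $-cx\le-v$. By feasibility of $x^k$ and Theorem 2.1, for large $k$,

$$\|(Ax^k-b)_+\|\le\epsilon_k(1+\|x^k\|),\qquad v-cx^k\le C\epsilon_k+\epsilon_k\|x^k\|.$$

Hoffman's bound gives the first assertion. If $X^*$ lies in the ball of radius $R$, then $\|x^k\|\le R+\operatorname{dist}(x^k,X^*)$. Once $C'\epsilon_k\le1/2$, it follows that $\operatorname{dist}(x^k,X^*)\le2C'(1+R)\epsilon_k$. □

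Conditions P and D may involve exponentially many faces, whereas boundedness of the optimal sets can be tested by linear programming. The last theorem shows that no equivalent test runs in polynomial time, unless every problem in NP can be solved in polynomial time. Related hardness results, for perturbations that do not vanish, are due to Gabrel et al. (2010) and Boveroux et al. (2026).

**Theorem 3.4** *Given rational $A$, $E$, $b$ and $c$, it is coNP-hard to decide whether Conditions P and D both hold for $A^k=A+E/k$. This is so even when $F$ is nonempty and compact.*

**Proof.** The Partition problem asks, for positive integers $a_1,\dots,a_q$, whether $aw=0$ for some $w\in\{-1,1\}^q$. It is NP-complete (Karp 1972). Let $\alpha=\max_ia_i$, $\theta=q-1/\alpha$ and

$$W=\{w\in[-1,1]^q:aw=0\}.$$

The convex function $\|w\|_1$ attains its maximum over $W$ at a vertex. A vertex has at most one component $w_i$ other than $\pm1$, and that component is an integer multiple of $1/a_i$. So if there is no partition, then $\|w\|_1\le\theta$ on $W$.

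Consider the following problems in the variables $(w,y,t)$, with each equation written as two inequalities:

$$\begin{array}{ll}\max&t\\\text{s.t.}&aw=0,\\&-1\le y_i,\quad y_i\le w_i,\quad y_i\le-w_i\quad(i=1,\dots,q),\\&-1\le t\le0,\quad t\le\theta+\sum_iy_i,\\&\frac1kw=0.\end{array}$$

The limiting feasible region is compact and contains the origin, and $v=0$. Its projection onto the variables $w$ is $W$.

Suppose that $\bar w$ is a partition. Replacing the last equation by $w/k=\bar w/k$ gives a completion with $v_k=-1/\alpha$ for every $k$. By Theorem 3.1(c), Conditions P and D do not both hold.

Suppose that there is no partition, and take any completion. The feasible regions are uniformly bounded, so $\limsup v_k\le0$ by (1). Take any feasible point $(w^k,y^k,t^k)$ of $\mathrm{LP}^k$. Raise each $y_i^k$ until one of its two upper bounds is binding, and then do the same for $t^k$. The resulting point is feasible and satisfies

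$$t^k\ge\min\{0,\ \theta-\|w^k\|_1\}-(q+1)\epsilon_k.$$

Every cluster point of $(w^k)$ lies in $W$, so $\liminf t^k\ge0$. The objective value of this point is $t^k+o(1)$, and therefore $v_k\to0$. By Theorem 3.1(c), Conditions P and D hold.

The conditions thus hold exactly when there is no partition. □

## Summary

For a given convergent sequence of matrices and a limiting LP with an optimal solution, Theorem 3.1 identifies $[v^-,v^+]$ as the exact range of limits of the optimal values that is consistent with Assumption 1. Conditions P and D are necessary and sufficient for this range to be a single point, and they then give a linear rate with a constant determined by the limiting LP. Theorem 3.2 uses them in place of the boundedness and approximation assumptions of Solow et al. (2002). Theorem 3.3 gives the corresponding results for optimal solutions.

Sufficiency applies to every individual sequence of problems, including those in which $b$ and $c$ are constant. Necessity concerns all, or generic, right-hand sides and objectives. It cannot hold for each one separately, because the neutral completion always has convergent values. The index from which the linear bound holds depends on the sequence, and the constant $C$ is not claimed to be the smallest possible. In view of Theorem 3.4, it would be useful to find classes of matrices for which Conditions P and D can be checked efficiently.
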